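\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Identification for Quantile Treatment Effects in Regression Kink Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ccs2020} identify the distributions of potential outcomes in regression kink designs with a binary treatment by ratios of slope changes.
We give a shorter proof, which compares the actual selection rule with a rule whose threshold is frozen at its value at the kink.
A single difference quotient then delivers both numerators and both denominators.
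The argument also isolates a condition that the original proof uses without stating it.
We show by example that the formulas can fail without this condition, and we determine exactly when they hold under the stated assumptions.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Several causal parameters are known to be identified by a kink in a treatment rule.
For a continuous treatment, \citet{clpw2015} study average effects and \citet{cs2019} study quantile effects, while \citet{wz2025} and \citet{sw2026} study more general functionals of the outcome distribution.
For a binary treatment, \citet{dong2010,dong2014} studies average effects, and \citet{ccs2020}, henceforth CCS, study quantile effects.
This paper simplifies the proof of the main result of CCS, their Theorem~1.\footnote{All references to statements and proofs in CCS are to the arXiv version, 1703.05109.}

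CCS differentiate integrals over half-lines with a moving endpoint, once for a numerator and once for a denominator, and leave the untreated outcome to a parallel argument.
Each derivative contains a remainder integral, which has to cancel between the two sides of the kink.
We subtract before differentiating.
Specifically, we remove the regression that would prevail if the selection threshold did not move.
What is left is an integral over a shrinking interval, which to first order is the length of the interval times one value of the integrand.
This gives all four slope changes at once.
No remainder integral arises, and no derivative of a density or a distribution function is computed.

One qualification is needed.
Read literally, the theorem of CCS is false, because its assumptions do not guarantee that the remainders cancel when the selection unobservable has unbounded support.
We give a counterexample.
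We prove the theorem under an explicit condition that is \emph{equivalent} to the cancellation used by CCS, so our proof covers every model in which theirs is valid.
For all other models satisfying their assumptions, the same calculation gives the exact error of the formulas whenever they are defined.

The ideas behind the subtraction have a long history.
Isolating the individuals who switch treatment is the device of \citet{ia1994}, which \citet{ffm2012} apply to outcome distributions at a discontinuity.
Letting the set of switchers shrink is how \citet{hv1999} obtain marginal treatment effects, and \citet{cl2009} identify the corresponding distributions.
Closest to this paper, besides CCS, is the work of \citet{dong2010,dong2014}, who uses L'H\^opital's rule and interprets the kink ratio as a limit of local average treatment effects.
The identifying formulas are due to CCS.
Our contribution is the reduction of their proof to one identity, together with the condition and the counterexample that this identity reveals.

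Section~\ref{sec:identification} states the theorem and gives its complete proof.
Section~\ref{sec:closer} examines the additional condition, and Section~\ref{sec:summary} concludes.
The appendix contains the calculations for Section~\ref{sec:closer}.
We do not revisit estimation or inference.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Identification: the Main Result}
\label{sec:identification}

The model is that of CCS.
An outcome $Y\in\mathscr{Y}\subset\mathbb{R}$ and a treatment $D\in\{0,1\}$ are generated from a running variable $X\in\mathscr{X}\subset\mathbb{R}$ by
\begin{align}
Y&=g(D,X,U),\label{eq:y}\\
D&=\1\{h(X)\ge V\}.\label{eq:d}
\end{align}
The vector $U$ and the scalar $V\in\mathscr{V}\subset\mathbb{R}$ are unobserved, and their dependence on $X$ is unrestricted apart from the smoothness imposed below.
The potential outcomes are $Y^d=g(d,X,U)$ for $d\in\{0,1\}$.

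For a function $m$ that is differentiable in a deleted neighborhood of $0$, write
\[
m'(0^+)=\lim_{x\downarrow0}m'(x),\qquad
m'(0^-)=\lim_{x\uparrow0}m'(x),\qquad
\Delta m=m'(0^+)-m'(0^-).
\]
Any assertion about $\Delta m$ includes the assertion that both limits exist and are finite.
The following is Assumption~1 of CCS.

\begin{assumption}[Regression Kink Design]\label{a:rkd}
\mbox{}\newline
(i) $h$ is $C^1$ in a deleted neighborhood of $0$.
\newline
(ii) $h(x)\to h(0)$ as $x\to0$.
\newline
(iii) $\Delta h\neq0$.
\newline
(iv) Given $X$, the variable $V$ has a density $f_{V|X}(v|x)$ that is $C^1$ in $(v,x)$.
\newline
(v) $F_{Y^d|VX}(y|v,x)$ is $C^1$ in $(v,x)$ for every $y\in\mathscr{Y}$ and $d\in\{0,1\}$.
\newline
(vi) $f_{V|X}(h(0)|0)>0$.
\end{assumption}

Parts (i)--(iii) describe the kink, parts (iv) and (v) impose smoothness on $\mathscr{V}\times\mathscr{X}$, and part (vi) ensures that some individuals are at the margin.
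As in CCS, the point $(h(0),0)$ is understood to be interior to this domain, and conditional probabilities given $X=x$ are defined at every $x$ by integrating against $f_{V|X}(\cdot|x)$.

Let $\bar D=\1\{h(0)\ge V\}$ be the treatment that would be chosen if the threshold were frozen at $h(0)$.
For $d\in\{0,1\}$ and $y\in\overline{\mathscr{Y}}=\mathscr{Y}\cup\{\infty\}$, define
\begin{align*}
\mu_{y,d}(x)&=\E\big[\1\{Y\le y\}\cdot\1\{D=d\}\,\big|\,X=x\big],\\
\bar\mu_{y,d}(x)&=\E\big[\1\{Y^d\le y\}\cdot\1\{\bar D=d\}\,\big|\,X=x\big].
\end{align*}
The value $y=\infty$, at which $F_{Y^d|VX}\equiv1$, lets us treat the denominators together with the numerators, since $\mu_{\infty,1}(x)=\E[D|X=x]$ and $\mu_{\infty,0}(x)=\E[1-D|X=x]$.

\begin{assumption}[No Kink at a Frozen Threshold]\label{a:frozen}
$\Delta\bar\mu_{y,d}=0$ for all $y\in\overline{\mathscr{Y}}$ and $d\in\{0,1\}$.
\end{assumption}

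This is the condition that CCS use tacitly.
It follows from Assumption~\ref{a:rkd} if $\mathscr{V}$ is compact, or if the usual envelope condition for differentiating under the integral sign holds (Proposition~\ref{prop:scope}).

\begin{theorem}[Identification]\label{thm:id}
In the model (\ref{eq:y})--(\ref{eq:d}), Assumption~\ref{a:rkd} implies
\begin{equation}\label{eq:key}
\Delta(\mu_{y,d}-\bar\mu_{y,d})=(2d-1)\cdot\Delta h\cdot f_{V|X}(h(0)|0)\cdot F_{Y^d|VX}(y|h(0),0)
\end{equation}
for all $y\in\overline{\mathscr{Y}}$ and $d\in\{0,1\}$.
If Assumption~\ref{a:frozen} also holds, then every $\Delta\mu_{y,d}$ exists, $\Delta\mu_{\infty,d}\ne0$, and
\begin{equation}\label{eq:wald}
F_{Y^d|VX}(y|h(0),0)=\frac{\Delta\mu_{y,d}}{\Delta\mu_{\infty,d}}
\qquad\text{for all }y\in\mathscr{Y}\text{ and }d\in\{0,1\}.
\end{equation}
\end{theorem}

The cases $d=1$ and $d=0$ of (\ref{eq:wald}) are the two formulas in Theorem~1 of CCS.
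Writing $Q_d(\theta)=\inf\{y\in\mathscr{Y}:\Delta\mu_{y,d}/\Delta\mu_{\infty,d}\ge\theta\}$, we recover their quantile treatment effect as $\tau(\theta)=Q_1(\theta)-Q_0(\theta)$ for $\theta\in(0,1)$.

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:id}:}
Fix $(y,d)$.
Put $r=(2d-1)(\mu_{y,d}-\bar\mu_{y,d})$ and $\varphi(v,x)=f_{V|X}(v|x)F_{Y^d|VX}(y|v,x)$.
We have $Y=Y^d$ when $D=d$, and $D$ differs from $\bar D$ only when $V$ lies between $h(0)$ and $h(X)$.
Hence
\begin{equation}\label{eq:strip}
r(x)=\int_{h(0)}^{h(x)}\varphi(v,x)\,dv=\big[h(x)-h(0)\big]\big[\varphi(h(0),0)+o(1)\big]
\end{equation}
as $x\to0$, by continuity of $h$ and $\varphi$.
For small $\epsilon>0$, $h$ is $C^1$ on each of $[-\epsilon,0]$ and $[0,\epsilon]$ by (i)--(iii) and the mean value theorem.
So is $r$, being the integral of a $C^1$ function between finite $C^1$ limits.
Since $r(0)=0$, dividing (\ref{eq:strip}) by $x$ gives
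\begin{equation}\label{eq:slope}
r'(0^\pm)=\lim_{x\to0^\pm}\frac{r(x)}{x}=h'(0^\pm)\,\varphi(h(0),0),
\end{equation}
and subtraction yields (\ref{eq:key}).
Under Assumption~\ref{a:frozen}, the left side of (\ref{eq:key}) is $\Delta\mu_{y,d}$.
Dividing by the case $y=\infty$, which is nonzero by (iii) and (vi), yields (\ref{eq:wald}).
\qed

\bigskip\noindent
\textbf{Discussions of Theorem \ref{thm:id}:}
The integral in (\ref{eq:strip}) runs over the individuals whose treatment changes when the threshold moves from $h(0)$ to $h(x)$.
As $x\to0$, this group shrinks to the marginal individuals with $(V,X)=(h(0),0)$, which explains the conditioning event in (\ref{eq:wald}).

The differentiability in (iv) and (v) enters the proof only through the statement that $r$ is $C^1$ on each side of $0$.
That statement is the qualitative part of the textbook Leibniz rule on a bounded interval.
It is needed only because CCS define slopes as limits of derivatives.
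If $m'(0^\pm)$ denotes instead the one-sided derivatives of $m$ at $0$, the two sentences preceding (\ref{eq:slope}) that assert $C^1$ regularity can be deleted.
The remaining lines then prove Theorem~\ref{thm:id} without (i), and with ``$C^1$'' in (iv) and (v) weakened to ``continuous at the single point $(h(0),0)$.''
In this version, Assumption~\ref{a:frozen} says that each $\bar\mu_{y,d}$ is differentiable at $0$.
$\triangle$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Frozen Threshold: a Closer Look}
\label{sec:closer}

Nothing in this section is used in the proof above.
Its purpose is to show that Assumption~\ref{a:frozen} costs no generality relative to the original argument, and that it cannot simply be omitted.

After cancelling the remainder integrals, the proof in CCS arrives at
\begin{equation}\label{eq:ccs}
\Delta\mu_{y,d}=(2d-1)\cdot\Delta h\cdot f_{V|X}(h(0)|0)\cdot F_{Y^d|VX}(y|h(0),0),
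\qquad y\in\overline{\mathscr{Y}},
\end{equation}
explicitly for $d=1$ and by analogy for $d=0$, and then takes ratios.

\begin{proposition}[Scope]\label{prop:scope}
Suppose that Assumption~\ref{a:rkd} holds.
\newline
(a) Assumption~\ref{a:frozen} holds if and only if (\ref{eq:ccs}) holds for both values of $d$.
\newline
(b) Assumption~\ref{a:frozen} holds if, for each $y\in\overline{\mathscr{Y}}$ and $d\in\{0,1\}$, there is an integrable function $b$ on $\mathscr{V}$ such that
\[
\Big|\frac{\partial}{\partial x}\big[f_{V|X}(v|x)F_{Y^d|VX}(y|v,x)\big]\Big|\le b(v)
\]
for all $v\in\mathscr{V}$ and all $x$ in a neighborhood of $0$.
Such a function exists whenever $\mathscr{V}$ is compact.
\newline
(c) $\Delta\mu_{y,d}$ exists if and only if $\Delta\bar\mu_{y,d}$ does.
Whenever the ratio in (\ref{eq:wald}) is defined,
\begin{equation}\label{eq:error}
\frac{\Delta\mu_{y,d}}{\Delta\mu_{\infty,d}}-F_{Y^d|VX}(y|h(0),0)
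=\frac{\Delta\bar\mu_{y,d}-F_{Y^d|VX}(y|h(0),0)\,\Delta\bar\mu_{\infty,d}}{\Delta\mu_{\infty,d}}.
\end{equation}
\end{proposition}

A proof is given in Appendix~\ref{app:scope}.
By part (a), any condition that justifies the steps of CCS implies Assumption~\ref{a:frozen}.
Part (b) gives the familiar conditions of this kind; \citet[Supplement, Lemma~1]{clpw2015} likewise use compactness to differentiate under the integral sign.
Part (c) settles every model that satisfies Assumption~\ref{a:rkd}: a well-defined ratio is correct exactly when the numerator on the right of (\ref{eq:error}) vanishes.

That numerator need not vanish, because an average of smooth functions can have a kink.
The characteristic function of the Cauchy distribution is a classical instance.

\begin{example}[Assumption~\ref{a:rkd} alone is insufficient]\label{ex:cauchy}
Let $X$, $V$ and $W$ be independent, with $X$ uniform on $(-1,1)$, $V$ standard Cauchy, and $W$ uniform on $(0,1)$.
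Set $U=(V,W)$, $h(x)=\max\{x,0\}$, and
\[
Y^1=Y^0=\1\Big\{W>\frac{1+\cos(XV)}{2}\Big\}.
\]
Assumption~\ref{a:rkd} holds, and $F_{Y^d|VX}(0|h(0),0)=1$ for both $d$.
All the limits in (\ref{eq:wald}) exist and both denominators are nonzero.
Yet, as Appendix~\ref{app:example} shows,
\[
\frac{\Delta\mu_{0,1}}{\Delta\mu_{\infty,1}}=1-\frac{\pi}{2}<0
\qquad\text{and}\qquad
\frac{\Delta\mu_{0,0}}{\Delta\mu_{\infty,0}}=1+\frac{\pi}{2}>1.
\]
Neither ratio is a probability, and the two differ although the treatment has no effect.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}
\label{sec:summary}

CCS identify quantile treatment effects of a binary treatment by ratios of slope changes at a kink.
We derive their formulas from one difference quotient, after subtracting the regression at a frozen threshold.
The formulas hold when this regression has no kink of its own.
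This condition is equivalent to the cancellation in the original proof and follows from the usual envelope condition, but it does not follow from the originally stated assumptions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section*{Mathematical Appendix}

\section{Proofs for Section \ref{sec:closer}}

\subsection{Proof of Proposition \ref{prop:scope}}
\label{app:scope}

\textbf{Part (a):}
By (\ref{eq:key}), $\Delta(\mu_{y,d}-\bar\mu_{y,d})$ exists.
Thus $\Delta\mu_{y,d}$ exists if and only if $\Delta\bar\mu_{y,d}$ does, and in that case their difference is the right side of (\ref{eq:ccs}).
So (\ref{eq:ccs}) holds if and only if $\Delta\bar\mu_{y,d}=0$.

\medskip\noindent
\textbf{Part (b):}
With $\varphi$ as in the proof of Theorem~\ref{thm:id}, we have $\bar\mu_{y,d}(x)=\int_{A}\varphi(v,x)\,dv$, where $A=\{v\in\mathscr{V}:\1\{h(0)\ge v\}=d\}$ does not depend on $x$.
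The difference quotients of $\varphi$ in $x$ are bounded by $b$, so dominated convergence gives $\bar\mu_{y,d}'(x)=\int_A\frac{\partial}{\partial x}\varphi(v,x)\,dv$ near $0$.
A second application shows that this derivative is continuous at $0$, whence $\Delta\bar\mu_{y,d}=0$.
If $\mathscr{V}$ is compact, the continuous function $\partial\varphi/\partial x$ is bounded on $\mathscr{V}\times[-\epsilon,\epsilon]$, and a constant $b$ suffices.

\medskip\noindent
\textbf{Part (c):}
The first claim was shown in part (a).
Comparing (\ref{eq:key}) at $y$ and at $\infty$ gives
\[
\Delta\mu_{y,d}-\Delta\bar\mu_{y,d}=F_{Y^d|VX}(y|h(0),0)\,\big[\Delta\mu_{\infty,d}-\Delta\bar\mu_{\infty,d}\big],
\]
which rearranges to (\ref{eq:error}).
\qed

\subsection{On Example \ref{ex:cauchy}}
\label{app:example}

Here $\mathscr{Y}=\{0,1\}$, $h(0)=0$, $\Delta h=1$, and
\[
f_{V|X}(v|x)=\frac{1}{\pi(1+v^2)},\qquad
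F_{Y^d|VX}(0|v,x)=\frac{1+\cos(xv)}{2},\qquad
F_{Y^d|VX}(1|v,x)=1.
\]
These three functions are infinitely differentiable and $f_{V|X}(0|0)=1/\pi$, so Assumption~\ref{a:rkd} holds.
The symmetry of $V$ and the formula $\E[\cos(xV)]=e^{-|x|}$ give
\[
\bar\mu_{0,d}(x)=\frac{1+e^{-|x|}}{4}
\qquad\text{and}\qquad
\bar\mu_{\infty,d}(x)=\frac12
\]
for both $d$.
Hence $\Delta\bar\mu_{0,d}=-1/2$ and $\Delta\bar\mu_{\infty,d}=0$.
By (\ref{eq:key}),
\[
\Delta\mu_{0,d}=\frac{2d-1}{\pi}-\frac12
\qquad\text{and}\qquad
\Delta\mu_{\infty,d}=\frac{2d-1}{\pi},
\]
and the ratio is $1-(2d-1)\pi/2$.

The failure does not depend on the discreteness of $Y$ or on the heavy tails of $V$.
Adding an independent uniform variable on $(0,1)$ to both potential outcomes makes them continuously distributed, preserves Assumption~\ref{a:rkd}, and produces the same ratios at $y=1$.
Let $T$ be the smooth increasing map that carries the standard Cauchy law to the standard normal law.
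Replacing $(V,h)$ in (\ref{eq:d}) by $(T(V),T\circ h)$ makes the selection unobservable normal, and preserves Assumption~\ref{a:rkd} and both sides of (\ref{eq:wald}).
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
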